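# A Polynomial-Time Algorithm with Memory $d^{1+\delta}$ for the Piecewise Smooth Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Relaxed CQ algorithms store a few vectors, but may need about $\varepsilon^{-2}$ iterations to reach accuracy $\varepsilon$. Cutting-plane methods in $\mathbb R^d$ are polynomial in $d$ and $\log(1/\varepsilon)$, but store about $d^2$ numbers. In this paper, we show that the two advantages can almost be combined when the convex level functions are Lipschitz and piecewise smooth. For every fixed $\delta>0$, we construct a randomized black-box algorithm that runs in polynomial time and uses $d^{1+\delta}$ bits of working memory, up to logarithmic factors, together with a read-only random string. The accuracy and the smoothness constants enter only through their logarithms, and no error bound or Slater condition is assumed. The main tool is a theorem on Lipschitz convex functions: their Gaussian mean Hessian is reproduced, in the Frobenius norm, on a random subspace of polylogarithmic dimension.

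**Keywords:** split feasibility problem; relaxed CQ algorithm; memory–query tradeoff; convex function; random subspace

## 1. Introduction

In what follows, $\mathbb R^d$, $d\ge2$, carries the Euclidean norm, $\mathbb B$ is its unit ball and $I$ is the identity. For matrices and tensors, $\|\cdot\|_F$ is the Frobenius norm. Given a linear operator $A$ from $\mathbb R^d$ into a real Hilbert space and convex functions $c$ and $q$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for

$$u^*\in C=\{c\le0\}\quad\text{with}\quad Au^*\in Q=\{q\le 0\}. \tag{1}$$

Byrne's CQ algorithm [2] uses the projections onto $C$ and $Q$. Yang [3] and Xu [4] replaced these sets by the half-spaces $C_n$ and $Q_n$ obtained by linearizing $c$ at $u_n$ and $q$ at $Au_n$. Wang, Zhao and Hou [5] then added one stored vector, the dual variable $e_n$:

$$\begin{cases}t_n=u_n-\mu_nA^*(I-P_{Q_n})Au_n,\\ e_{n+1}=(I-P_{C_n})(t_n+(1-\lambda)e_n),\\ u_{n+1}=t_n-\lambda e_{n+1}.\end{cases} \tag{2}$$

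The extra vector saved iterations in their experiments. In the worst case, however, Equation (2) still needs order $\varepsilon^{-2}$ steps, even in the plane (Example 2). We ask how many stored vectors are needed to reach a complexity polynomial in $d$ and $\log(1/\varepsilon)$.

About $d$ vectors suffice, by cutting-plane methods [6,7]. Woodworth and Srebro [8] asked whether nearly linear memory can suffice in black-box convex optimization. Polynomial lower bounds on the number of queries were proved by Marsden et al. [9] and strengthened by Menart, Nikolov and Shamir [10]. Blanchard, Zhang and Jaillet [11] divide the memory by $p$ at the cost of roughly raising the number of queries to the power $p$, so their polynomial algorithms keep quadratic memory. If only arbitrary separating half-spaces are supplied, Blanchard [12] proved that memory $d^{1+\delta}$, $\delta<1/4$, forces a power of $1/\varepsilon$ queries for $e^{-d^{o(1)}}\le\varepsilon\le d^{-1/2}$, even with randomization; see also [13].

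We consider a system $h_1\le0,\dots,h_n\le0$ of convex inequalities. The SFP is the case $h_1=c$, $h_2=q\circ A$. Our standing assumption, after scaling, is the following.

**(H)** The functions $h_i$ are convex, $1$-Lipschitz on $4\mathbb B$ and $N$-piecewise smooth (Definition 1), where $N\ge n$. The system has a solution $u^*\in\mathbb B$.

This covers $C^3$ functions, polyhedral functions, the $\ell_1$ norm and total variation. Put $L=\lceil\log_2(dN/\varepsilon)\rceil$. We prove that, under (H) and for each fixed $\delta>0$, a randomized algorithm finds $u$ with $\max_ih_i(u)\le\varepsilon$ using

$$\text{time polynomial in } d,n,L\qquad\text{and}\qquad d^{1+\delta}L^{O(1)}\text{ bits of memory}. \tag{3}$$

The memory exponent cannot be below one [8]. We do not obtain Equation (3) for all Lipschitz convex functions or with $\delta=0$, so the question of [8] is not settled in full.

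As in [7,14], our algorithm follows shrinking level sets and rounds each of them by a random walk. The new point is that the rounding matrix is never stored. It is recomputed, entry by entry, from the curvature of the level set along a few stored subspaces. This is possible because of Theorem 1, which is an analogue for convex functions of inequalities of Talagrand [15] and Benjamini, Kalai and Schramm [16] for monotone functions. The analogy between convexity and monotonicity is developed in [17], and sampling on random subspaces appears in [18].

Section 2 fixes the model and collects the tools. Section 3 proves the theorem on random subspaces and shows how to find a good Gaussian distribution with little memory. The main theorem is proved in Section 4, and Section 5 gives examples.

## 2. Preliminaries

**Definition 1.** *A point $u$ is $r$-regular for $h$ if $h$ is $C^3$ on $u+r\mathbb B$, with second and third derivatives bounded there by $Nr^{-3}$. The function $h$ is $N$-piecewise smooth if, for all $r\in(0,1]$ and $\eta>0$, the points of $4\mathbb B$ that are not $r$-regular fill at most a fraction $Nr/\eta$ of any ball of radius $\eta$.*

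The algorithm knows $N$ and $\varepsilon\in(0,1)$. It may request values $h_i(u)$ to $O(L)$ binary digits, and equal requests receive equal answers. As in [9], it has a read-only string of random bits, here of polynomial length, which is not counted as memory. Remark 2 discusses its removal.

We fix an integer $J\ge1/\delta$. Implied constants may depend on $J$.

**Definition 2.** *A matrix is available if any of its entries can be recomputed from the stored data, the random string and the oracle, in polynomial time and with $dL^{O(1)}$ bits of work space.*

Such computations can be nested to a bounded depth. An empirical average of polynomially many samples is available, because the samples can be regenerated.

Numbers are kept to $O(L)$ digits. Every matrix that we invert has its spectrum in $[2^{-O(L)},2^{O(L)}]$, so rounding errors can be made smaller than any prescribed power of $2^{-L}$. We suppress them. A probability is *negligible* if it can be made smaller than any prescribed power of $1/(dL)$ at polynomial cost.

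**Lemma 1** (cf. [19]). *If $G\succ0$ is available and has order at most $d$, then so are $\log\det G$, $G^{-1}$ and a matrix $U$ with $U^TGU=I$.*

**Proof.** Scale $G$ to an integer matrix. Modulo a prime larger than $d$, compute the traces of its powers by repeated matrix–vector products, and then its determinant by Newton's identities. Chinese remaindering recovers the determinant, which has $O(dL)$ bits. The same applies to minors, so Cramer's rule gives $G^{-1}$.

If $G_j$ is the leading $j\times j$ block, take $G_j^{-1}e_j/(e_j^TG_j^{-1}e_j)^{1/2}$, padded with zeros, as the $j$th column of $U$. □

**Lemma 2.** *Let $K$ be a convex body with a membership test. Let $x$ be stored, let $E\succ0$ be available, and put $\mathcal E=\{u:u^TEu\le1\}$. Suppose that $x+\mathcal R^{-1}\mathcal E\subset K\subset x+\mathcal R\mathcal E$ with $\mathcal R=(dL)^{O(1)}$. Except with negligible probability, one can compute $x'$ and make available a matrix $W$ such that*

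$$x'+W\mathbb B\subset K\subset x'+4d\,W\mathbb B. \tag{4}$$

**Proof.** For a convex Lipschitz function $\psi$ on a cube, the Metropolis walk on a grid samples the density proportional to $e^{-\psi}$. Its running time is polynomial in the dimension, the side length, the Lipschitz constant and the inverse total variation error [20]. It stores one grid point.

Use coordinates in which $x=0$ and $\mathcal E=\mathbb B$, and take $\psi=2d(p-1)_+$, where $p$ is the gauge of $K$. At least half of the mass lies in $K$, so rejection gives nearly uniform points of $K$. Polynomially many such points estimate the mean and covariance of $K$ to within $1/10$ in its isotropic coordinates. In those coordinates, $\mathbb B\subset K\subset(d+1)\mathbb B$ [21]. Hence Equation (4) holds if $x'$ is the empirical mean and $4WW^T$ is the empirical covariance. □

**Lemma 3** ([22]). *Let $P_{\mathcal I}$ consist of $m$ columns of a nonsingular $d\times d$ matrix $P$. If no exchange of one column multiplies $\det(P_{\mathcal I}^TP_{\mathcal I})$ by more than $4$, then the $m$th singular values satisfy $\sigma_m(P_{\mathcal I})\ge\sigma_m(P)/(2d)$.*

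**Lemma 4** (iterated noncommutative Khintchine inequality [23]). *Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $M_{ii'}=\sum_{l,l'}R_{ii'll'}\xi_l\xi'_{l'}$, where $i,i'\le m$. Form four matrices from $R$ by taking $i$ as a row index, taking $i'$ as a column index, and attaching each of $l,l'$ to either side. If their operator norms are at most $\sigma$, then $(\mathbb E\|M\|^r)^{1/r}=O(r\sigma)$ for $r\ge2+\log m$.*

The next lemma is a form of coding by rejection sampling [24], applied in pieces as in [25].

**Lemma 5.** *Let $G,\widehat G\succ0$ be available, and let $\kappa$ be the Kullback–Leibler divergence of $\mathcal N(0,G^{-1})$ from $\mathcal N(0,\widehat G^{-1})$. Up to an event of negligible probability, one can generate in polynomial time a vector $z\sim\mathcal N(0,G^{-1})$ and a code of expected length $O(L(1+\kappa))$. The vector is available from the code, $\widehat G$ and the random string, without using $G$.*

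**Proof.** Choose coordinates with $\widehat G=I$. Suppose that $z_1,\dots,z_i$ have been drawn. Let $i'\ge i$ be the largest index for which the conditional law of $(z_{i+1},\dots,z_{i'})$ has divergence at most $1/100$ from the standard Gaussian. This law is Gaussian, and its likelihood ratio $f$ satisfies $\mathbb Ef^2\le2$ under the standard Gaussian.

Read standard Gaussian proposals from a fresh part of the random string, accepting each with probability $\min\{1,f/n_0\}$, where $n_0$ is a large polynomial. The total variation error is at most $2/n_0$. Record $i'$ and the number of the accepted proposal. Then draw $z_{i'+1}$ directly, record it, and repeat.

Every round except the last has conditional divergence greater than $1/100$. By the chain rule, the expected number of rounds is at most $1+100\kappa$. □

## 3. Hessian Sampling Theorems

In Lemma 6 and Theorem 1, $\phi:\mathbb R^m\to\mathbb R$ is convex and $\Theta$-Lipschitz, with $\Theta\ge\max\{m,3\}$. Its derivatives of every positive order are bounded, but the higher-order bounds play no quantitative role. For a standard Gaussian vector $\xi$, put

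$$B=\mathbb E\nabla^2\phi(\xi),\qquad\beta=\|B\|_F,\qquad \ell=\log\Theta .$$

**Lemma 6.** *We have $\|\mathbb E\nabla^3\phi(\xi)\|_F=O(\ell^{5/2})(\beta+1)$.*

**Proof.** Let $T=\mathbb E\nabla^3\phi(\xi)$, $T'=\mathbb E\nabla^4\phi(\xi)$ and $F=\|T\|_F$. We may assume $F>0$. With independent standard Gaussians $\xi,\xi',\xi''$, set

$$H=\mathbb E_{\xi''}\nabla^2\phi\big((\xi+\xi'+\xi'')/\sqrt3\big).$$

Convexity and Gaussian integration by parts give $0\preceq H\preceq\sqrt3\,\Theta I$ and

$$\mathbb E[H_{jl}\xi_i]=\frac{T_{ijl}}{\sqrt3},\qquad \mathbb E[H_{ll'}(\xi_i\xi_{i'}-\delta_{ii'})]=\frac{T'_{ii'll'}}3=\mathbb E[H_{ii'}\xi_l\xi'_{l'}]. \tag{5}$$

Choose coordinates in which the Gram matrix $(\sum_{j,l}T_{ijl}T_{i'jl})_{i,i'}$ is diagonal with decreasing entries. Its $i$th entry is at most $F^2/i$. For powers of two $a\le b$, let $S=S^{a,b}$ be the restriction of $T/F$ to the indices

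$$a\le i<2a,\qquad b\le j<2b,\qquad l\ge b.$$

The symmetry of $T$ gives

$$F\le6\sum_{a\le b}\langle T,S^{a,b}\rangle. \tag{6}$$

The three one-index Gram matrices $\Gamma_1,\Gamma_2,\Gamma_3$ of $S$ have traces at most $1$. Their norms are at most $1/a$, $1/b$ and $1/b$, respectively.

Put $X_{jl}=\sum_iS_{ijl}\xi_i$. By Equation (5) and the Cauchy–Schwarz inequality for the form $H$,

$$\langle T,S\rangle=\sqrt3\,\mathbb E\sum_{b\le j<2b}\langle He_j,X^Te_j\rangle\le\sqrt3\,(\sqrt b\,\beta)^{1/2}\big(\mathbb E\langle H,X^TX\rangle\big)^{1/2}. \tag{7}$$

Let $R_{ii'll'}=\sum_jS_{ijl}S_{i'jl'}$, and define $M$ as in Lemma 4. The second identity in Equation (5) exchanges the two pairs of indices and yields

$$\mathbb E\langle H,X^TX\rangle=\langle B,\Gamma_3\rangle+\mathbb E\langle H,M\rangle. \tag{8}$$

The first term is at most $\beta/\sqrt b$.

To estimate the second term, we bound the four matrices of Lemma 4. Those whose only row index is $i$, or whose only column index is $i'$, have norm at most $(\|\Gamma_1\|\|\Gamma_2\|)^{1/2}\le(ab)^{-1/2}$. The matrix with rows $(i,l)$ has norm $\|\Gamma_2\|\le1/b$. For the remaining one,

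$$\sum R_{ii'll'}Y_{il'}Y'_{i'l}=\sum_{i,i',j}\Big(\sum_lS_{ijl}Y'_{i'l}\Big)\Big(\sum_{l'}S_{i'jl'}Y_{il'}\Big)\le\|\Gamma_3\|\,\|Y\|_F\|Y'\|_F.$$

Thus Lemma 4 applies with $\sigma=(ab)^{-1/2}$.

Take $r=2\ell+3$ and $\mu=(\mathbb E\|M\|^r)^{1/r}=O(\ell\sigma)$. The part of $\mathbb E\|M\|$ coming from $\|M\|>e\mu$ is at most $\mu e^{1-r}$. Since $\langle H,M\rangle\le\|M\|\sum_{a\le i<2a}H_{ii}$, we obtain

$$\mathbb E\langle H,M\rangle\le e\mu\sqrt a\,\beta+\sqrt3\,\Theta^2\mu e^{1-r}=O(\ell)(\beta+1)/\sqrt b.$$

Equations (7) and (8) now give $\langle T,S\rangle=O(\sqrt\ell)(\beta+1)$. The sum in Equation (6) has $O(\ell^2)$ terms, and the lemma follows. □

**Theorem 1.** *There are absolute constants $c_0\in(0,10^{-3}]$ and $c_1$ with the following properties. Put $\rho_0=c_0\ell^{-5}$ and $k=\lceil c_1\ell^{11}\rceil$.*

(a) *Let $\Xi$ be an $m\times k$ standard Gaussian matrix, and let $\alpha$ be uniform on the unit sphere of $\mathbb R^k$. With probability at least $0.9$,*
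$$\|\mathbb E_\alpha\nabla^2\phi(\Xi\alpha)-B\|_F\le10^{-3}(\beta+1).$$

(b) *If $Y$ is symmetric and $\|Y\|_F\le\rho_0/2$, then*
$$\|\mathbb E_{z\sim\mathcal N(0,I+Y)}\nabla^2\phi(z)-B\|_F\le10^{-3}(\beta+1).$$

**Proof.** Let $b_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $\nabla^2\phi$, and put $\mathcal S(\rho)=\sum_jb_j\rho^j$. Then $\mathcal S(\rho)=\mathbb E\langle\nabla^2\phi(z),\nabla^2\phi(z')\rangle$ for $\rho$-correlated standard Gaussians $z,z'$, and $\mathcal S(0)=\beta^2$. Since $\sum_jb_j/(j+1)\le\mathbb E\|\nabla\phi(\xi)\|^2$, we have $|\mathcal S(\rho)|\le\Theta^2/(1-|\rho|)$.

For $0\le\rho\le1/2$, put $z_\rho=\sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi'$. Then

$$\mathcal S(\rho)=\mathbb E_\xi\|\mathbb E_{\xi'}\nabla^2\phi(z_\rho)\|_F^2,\qquad \mathcal S'(\rho)=\mathbb E_\xi\|\mathbb E_{\xi'}\nabla^3\phi(z_\rho)\|_F^2.$$

Applying Lemma 6 to $\xi'\mapsto\phi(z_\rho)$ gives $\mathcal S'\le O(\ell^5)(\mathcal S+1)$. For small $c_0$, Gronwall's inequality yields

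$$\mathcal S(\rho_0)-\mathcal S(0)\le10^{-8}(\beta+1)^2. \tag{9}$$

The mean square error in (a) equals $\mathbb E\mathcal S(\rho)-\mathcal S(0)$, where $\rho=\langle\alpha,\alpha'\rangle$ for independent $\alpha,\alpha'$. Since $b_j\ge0$, Equation (9) bounds the contribution of $|\rho|\le\rho_0$. The density of $\rho$ is at most $\sqrt k(1-\rho^2)^{(k-3)/2}$. Hence the remaining contribution is at most $4\Theta^2\sqrt k\,e^{-(k-5)\rho_0^2/2}$, which is below $10^{-8}$ for large $c_1$. Markov's inequality proves (a).

For (b), let $f$ be the density of $\mathcal N(0,I+Y/\rho_0)$ relative to $\mathcal N(0,I)$. The difference to be estimated is

$$\mathbb E_\xi\big[f(\xi)\big(\mathbb E_{\xi'}\nabla^2\phi(z_{\rho_0})-B\big)\big].$$

As $\mathbb Ef^2=\det(I-Y^2/\rho_0^2)^{-1/2}\le2$, Equation (9) and the Cauchy–Schwarz inequality complete the proof. □

**Remark 1.** *Positivity of a matrix field is not enough for (a). The field $zz^T$ has mean $I$, but its average on a $k$-dimensional subspace has rank $k$. The fact that the field is a Hessian is used in Equations (6) and (8).*

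Theorem 1 is most useful when $B$ is close to $I$, so we now look for such coordinates. Let $p$ be a $1$-Lipschitz convex function on $\mathbb R^d$ whose values are available, with

$$\|z\|/(4d)\le p(z)\le\|z\|. \tag{10}$$

Let $S$ be an available $d\times m$ matrix with orthonormal columns. For independent standard Gaussians $\xi,\zeta\in\mathbb R^m$, put

$$\varphi(z)=\mathbb E\,p(S(z+\zeta)),\qquad B(U)=U^T\,\mathbb E\nabla^2\varphi(U\xi)\,U.$$

The condition $B(U)=I$ is a version of the $\ell$-position [26]. The iteration below is a normalized form of the usual precision update in Gaussian variational inference [27]. From now on, $k$ and $\rho_0$ correspond to $\Theta=c_2d^3+2$, where $c_2$ is a large absolute constant.

**Algorithm 1.** *Let $G_0=I$. For $i\ge0$, choose $U_i$ with $U_i^TG_iU_i=I$ and put $D_i=B(U_i)-I$.*

1. *If $\|D_i\|_F\le\sqrt m/10$, return $U=U_i$.*
2. *Draw $V_i$ with $k$ independent $\mathcal N(0,G_i^{-1})$ columns. Put $Z_i=\mathbb E_\alpha\nabla^2\varphi(V_i\alpha)$ and $X_i=U_i^TZ_iU_i-I$. Repeat this step until $\|X_i-D_i\|_F\le\|D_i\|_F/10$.*
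3. *Put $\gamma_i=\rho_0/(4\|X_i\|_F)$ and $G_{i+1}=(1-\gamma_i)G_i+\gamma_iZ_i$.*

The expectations are replaced by empirical averages based on

$$\nabla^2\varphi(z)=\mathbb E[p(S(z+\zeta))(\zeta\zeta^T-I)].$$

Except with negligible probability, their errors are below any prescribed power of $1/d$. After adding a correspondingly small multiple of $I$, we have $0\preceq Z_i\preceq2I$.

**Theorem 2.** *Algorithm 1 can be run in polynomial time with $m^{1+1/J}L^{O(1)}$ stored bits and $dL^{O(1)}$ bits of work space. Except with negligible probability, it makes available a matrix $U$ with*

$$\|U\|\le c_2d^3,\qquad\|B(U)-I\|_F\le\sqrt m/9. \tag{11}$$

**Proof.** First, we bound the number of iterations. For $U^TGU=I$, define

$$\mathcal L(G)=2\,\mathbb E\varphi(U\xi)+\log\det G .$$

By Equation (10) and Jensen's inequality, $\mathcal L(I)\le3m$ and $\mathcal L(G)\ge\|U\|/(3d)-2m\log\|U\|$. Thus, as long as $\mathcal L(G_i)$ decreases, we have $\|U_i\|\le c_2d^3$ and $\mathcal L(G_i)\ge-O(m\log d)$. In particular, Theorem 1 applies to $\varphi\circ U_i$.

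Suppose that the algorithm does not stop at step $i$, and write $\Delta=\|D_i\|_F$. Then $\|B(U_i)\|_F+1\le\Delta+2\sqrt m\le21\Delta$. By Theorem 1(a), each attempt in Step 2 succeeds with probability at least $0.8$.

Put $Y=\gamma_iX_i$ and $y=\|Y\|_F=\rho_0/4$. Then $U_i^TG_{i+1}U_i=I+Y$ and $\langle D_i,Y\rangle\ge0.9\,y\Delta$. Let $B_s$ be the mean Hessian of $\varphi\circ U_i$ under $\mathcal N(0,(I+sY)^{-1})$, where $0\le s\le1$. By Theorem 1(b), the derivative of $\mathcal L$ along the segment from $G_i$ to $G_{i+1}$ is

$$-\langle B_s,Y(I+sY)^{-2}\rangle+\operatorname{tr}Y(I+sY)^{-1}\le-\langle D_i,Y\rangle+21\Delta(10^{-3}y+6y^2)\le-\frac{y\Delta}2 .$$

Each iteration therefore decreases $\mathcal L$ by at least $\rho_0\sqrt m/80$. The number of iterations is at most $\mathcal T=O(\sqrt m\log^6d)$.

Next, we compress the matrices $V_i$. Give each iteration an independent *grade* in $\{0,\dots,J\}$, with

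$$\mathbb P(\text{grade}\le j)=\nu_j=\mathcal T^{(j-J)/J}.$$

Write $G_i=w_*I+\sum_{l<i}w_lZ_l$. The weights are determined by the numbers $\gamma_l$, which we store together with the grades. Define

$$\widehat G_i^{\,j}=\big(w_*+c_2^{-2}d^{-7}\big)I+\nu_j^{-1}\sum_{l<i,\ \mathrm{grade}(l)\le j}w_lZ_l .$$

If iteration $i$ has grade $0$, store $V_i$ explicitly. If it has grade $j\ge1$, generate and encode the columns of $V_i$ by Lemma 5, with reference matrix $\widehat G_i^{\,j-1}$. Decoding a matrix of grade $j$ only calls for matrices of lower grade. Hence the nesting has depth $O(J)$, and every $G_i$ is available.

The generated columns are rounded to a grid that does not depend on the grade. Up to negligible total variation error, their law is then the same for every grade. We may therefore regard the grades as independent of the whole sequence $(G_i,Z_i)$.

It remains to bound the length of the codes. Let $\|X\|_G=\|G^{-1/2}XG^{-1/2}\|_F$, which decreases when $G$ increases. For $l<i$, we have $G_i\succeq(w_l/\gamma_l)(1-\gamma_l)G_l$. Consequently,

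$$\|w_lZ_l\|_{G_i}\le2\gamma_l\|X_l+I\|_F\le1 .$$

Taking the expectation over the grades gives

$$\mathbb E\|\widehat G_i^{\,j}-G_i\|_{G_i}^2\le1+\mathcal T/\nu_j .$$

Since $G_i\preceq2I$, the eigenvalues $x$ of $G_i^{-1}\widehat G_i^{\,j}$ are at least $d^{-O(1)}$. They therefore satisfy $x-1-\log x\le O(\log d)(x-1)^2$. So the expected divergence in Lemma 5 is $O(\log d)\,\mathcal T/\nu_j$.

The expected total length, including rejected attempts, is thus at most

$$L^{O(1)}\Big(m+\sum_{j=1}^J\mathcal T\nu_j\cdot\frac{\mathcal T}{\nu_{j-1}}\Big)=L^{O(1)}\big(m+J\mathcal T^{2+1/J}\big)\le m^{1+1/J}L^{O(1)} .$$

Restart the algorithm whenever ten times this budget is exceeded. By Markov's inequality, $O(L)$ restarts leave a negligible probability of failure. □

## 4. Polynomial Convergence Theorems

Assume (H). Put $h_0(u)=\|u\|-1$ and, for $\varepsilon/2\le\tau\le2$,

$$K_\tau=\{u:h_i(u)\le\tau,\ 0\le i\le n\}.$$

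Then $u^*+\tau\mathbb B\subset K_\tau\subset3\mathbb B$. Suppose that $x+W\mathbb B\subset K_\tau\subset x+4dW\mathbb B$. The singular values of $W$ lie in $[\tau/(4d),3]$. Moreover, $x$ is a convex combination of $u^*$, with weight at least $1/(5d)$, and a point of $K_\tau$. Hence

$$h_i(x)\le\tau-\tau/(5d). \tag{12}$$

Let $\pi$ be the gauge of $K_\tau-x$. It is computed by bisection, without using $W$. The function $p(z)=\pi(Wz)$ is $1$-Lipschitz and satisfies Equation (10).

Put $\eta=2^{-c_3L}$ for a large constant $c_3$. Let $\tau_0,\dots,\tau_n$ be pairwise independent and uniform in $[\tau,\tau+\eta]$. They can be generated from the fractional parts of $a+ib$, with $a,b$ uniform in $[0,1]$. Let $\tilde\pi$ be the gauge of $\{u:h_i(u)\le\tau_i\text{ for all }i\}-x$. By convexity, $\pi/(1+5d\eta/\tau)\le\tilde\pi\le\pi$.

The next lemma is the only place where piecewise smoothness is used.

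**Lemma 7.** *Fix a constant $c'$. Let $y=y_0+\eta\chi$, where $\|y_0\|\le2^{O(L)}$ and $\chi$ is uniform in $\mathbb B$. With probability at least $1-2^{-c'L}$, the function $\tilde\pi$ is $C^3$ on a ball of radius $2^{-O(L)}$ around $y$, with derivatives up to order three bounded by $2^{O(L)}$.*

**Proof.** Outside an event of sufficiently small probability, $\|y\|\ge2^{-O(L)}$. Let $x+\sigma_iy$ be the point where the ray from $x$ in direction $y$ leaves $\{h_i\le\tau_i\}$. Only exit points in $4\mathbb B$ matter, and for these $\sigma_i\in[2^{-O(L)},2^{O(L)}]$. Given $y$, the Lipschitz bound shows that $\sigma_i\|y\|$ has density at most $1/\eta$.

Two exit points are therefore within $\sqrt r$ of each other with probability at most $2^{O(L)}\sqrt r$. For fixed $\sigma$, the point $x+\sigma y$ is uniform in a ball of radius $\sigma\eta$. Integrating the bound of Definition 1 over $\sigma$, we see that some exit point fails to be $r$-regular with probability at most $2^{O(L)}r$. Choose $r=2^{-O(L)}$ sufficiently small and exclude both events.

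Let $i$ give the first exit. By Equation (12) and convexity, all other constraints have slack at least $2^{-O(L)}\sqrt r>r$ there. Thus, for $y'$ within $2^{-O(L)}r$ of $y$, the number $\sigma=1/\tilde\pi(y')$ solves $h_i(x+\sigma y')=\tau_i$. By Equation (12), the derivative of the left side in $\sigma$ is at least $2^{-O(L)}$. The implicit function theorem gives the result. □

We now define the stored objects that take over the role of the dual variable. Given $S$ and the output $U$ of Algorithm 1, put

$$\rho=\frac1{200\sqrt d},\qquad s=\frac1{200d},\qquad \mathcal W=[\,SU,\ S,\ \rho I\,],\qquad V=\mathcal W\,\Xi,$$

where $\Xi$ is a $(2m+d)\times k$ standard Gaussian matrix. Let $v$ be an independent uniform unit vector. A *block* consists of $x$, $\tau$, $\bar V=WV$, $\bar v=Wv$ and a pointer to a fresh part of the random string. It occupies $dL^{O(1)}$ bits.

Let $t=2^{-c_4L}s$, where $c_4$ is a large integer. The *matrix $Z$ of the block* is the average of $d^{O(1)}$ independent samples $Z'+Z''$, formed as follows.

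1. Draw the levels $\tau_i$ and the vectors $\alpha,\chi$, and put $y=\bar V\alpha+\eta\chi$. Draw $\chi'$ from a smooth density supported in $\mathbb B$.
2. Draw $\lambda$ uniformly from the grid $\{0,t,\dots,s-t\}$. Put $Z'=\nabla^2\tilde\pi(y+\lambda\bar v)+\sqrt t\,I$.
3. For each grid point $\lambda$, define
$$g_\lambda=\frac{\nabla\tilde\pi(y+t\chi'+(\lambda+t)\bar v)-\nabla\tilde\pi(y+t\chi'+\lambda\bar v)}t,\qquad w_\lambda=1+\langle g_\lambda,\bar v\rangle\ge1 .$$
Let $\bar w\le1+2/s$ be the average of the $w_\lambda$. Draw $\lambda$ with probability proportional to $w_\lambda$, and put $Z''=\bar w\,g_\lambda g_\lambda^T/w_\lambda^2$.

Sums of consecutive $w_\lambda$ telescope, so the last draw takes $O(L)$ bisection steps. By Lemma 7 and a union bound over the grid, finite differences give all these derivatives to the required precision, except with negligible probability. Hence **$Z$ is available from the block alone**, without $W$, $S$ or $U$.

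The term $Z'$ detects smooth curvature. The term $Z''$ detects edges, from the change of the normals of supporting half-spaces. The proof below uses a quantitative form of the fact that concentrated curvature has rank one (cf. [28]).

**Lemma 8.** *Assume Equation (11). Except with negligible probability, $Z\succeq0$. Moreover, there is $\Lambda=d^{O(1)}$ such that, with probability at least $1/2$, we have $\operatorname{tr}(W^TZW)\le\Lambda$ and the matrix $S^TW^TZWS$ has at least $m/2$ eigenvalues not smaller than $1/\Lambda$.*

**Proof.** We work in the coordinates $z=W^{-1}y$ and keep the same letters for the transformed objects. Thus $Z$ now means $W^TZW$. Let $H_0$ be the Hessian of the $1$-Lipschitz convex function $z\mapsto\mathbb E_{\chi'}\tilde\pi(Wz+t\chi')$. For a uniform grid point $\lambda$, put

$$\mathcal H=\frac1t\int_0^tH_0\big(W^{-1}y+(\lambda+r)v\big)\,dr,\qquad \overline{\mathcal H}=\mathbb E[\mathcal H\mid V,v].$$

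First, we show that $\overline{\mathcal H}$ has many large eigenvalues. We have $\overline{\mathcal H}=\mathbb E_\alpha\nabla^2\phi(V\alpha)$, where

$$\phi(z)=\mathbb E\,\tilde\pi(Wz+\eta\chi+t\chi'+r\bar v)$$

and $r$ is uniform in $[0,s]$. The function $\phi$ is independent of $\Xi$. Let $\mathcal B$ be the Gaussian mean Hessian of $\phi\circ\mathcal W$.

In the Gaussian $L^2$ norm, $\phi\circ\mathcal W$ differs from $p(S(U\xi+\zeta))$ by at most $0.01$. By Bessel's inequality, the leading $m\times m$ block of $\mathcal B$ is within $0.02$ of $B(U)$. The same inequality gives $\|(\mathbb E\nabla^2\phi)\mathcal W\|_F\le1$, so the other blocks have total Frobenius norm at most $4$. Theorem 1(a) and Equation (11) show that, with probability at least $0.9$,

$$\|U^TS^T\overline{\mathcal H}SU-I\|_F\le\sqrt m/5. \tag{13}$$

Next, we compare $Z$ with $\overline{\mathcal H}$. Put $h=\operatorname{tr}\mathcal H$ and $a=v^T\mathcal Hv$. Let $e_2$ be the sum of the principal $2\times2$ minors of $\mathcal H$. Every smooth function $\psi$ satisfies

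$$\psi_{ii}\psi_{jj}-\psi_{ij}^2=\partial_{ij}(\psi_i\psi_j)-\tfrac12\partial_{ii}(\psi_j^2)-\tfrac12\partial_{jj}(\psi_i^2).$$

The vector $V\alpha$ is Gaussian with covariance $\Sigma=\mathcal W\mathcal W^T\succeq\rho^2I$. Averaging also over $V$ and integrating by parts, we obtain

$$\mathbb Eh=O(d),\qquad\mathbb Ee_2=O(d^3). \tag{14}$$

Define

$$\mathcal M=\mathbb E_{\chi'}\frac{g_\lambda g_\lambda^T}{w_\lambda},\qquad \mathcal M_0=\frac{\mathcal Hvv^T\mathcal H}{1+a}.$$

Given $V$ and $v$, the matrices $Z''$ and $\mathcal M$ have the same mean. We claim that

$$\mathcal M_0\preceq\mathcal M\preceq\mathcal H. \tag{15}$$

Put $\sigma=g_\lambda/w_\lambda$ and $\bar\sigma=\mathcal Hv/(1+a)$. Since $\mathbb E_{\chi'}g_\lambda=\mathcal Hv$,

$$\mathcal M-\mathcal M_0=\mathbb E_{\chi'}\,w_\lambda(\sigma-\bar\sigma)(\sigma-\bar\sigma)^T\succeq0. \tag{16}$$

For a smooth convex function, $g_\lambda=Pv$, where $P\succeq0$ is the average Hessian on the segment. Then $Pvv^TP/(1+v^TPv)\preceq P$. Mollification and Fatou's lemma give the second inequality in Equation (15).

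Let $R=d^{O(1)}$ be large. We distinguish three cases.

*Case 1: $h\le R^3$.* By Lemma 7 and the choice of $t$, we have $\mathcal H\preceq Z'\preceq\mathcal H+I$, except with negligible probability. Thus $\mathcal H$ is dominated by a sample of polynomial size.

*Case 2: $h>R^3$ and $a\ge h/R$.* Here $\|\bar\sigma\|\le R$. Since $ha-\|\mathcal Hv\|^2\le e_2$,

$$\operatorname{tr}(\mathcal H-\mathcal M_0)\le(e_2+h)/R^2 .$$

Discard the samples with $\|\sigma\|>2R$. They satisfy $\|\sigma\|\le2\|\sigma-\bar\sigma\|$. By Equations (15) and (16), the remaining part of $\mathcal M$ falls short of $\mathcal H$ by a positive semidefinite matrix of trace at most $5(e_2+h)/R^2$. The retained samples $Z''$ have norm at most $12R^2/s$.

*Case 3: $h>R^3$ and $a<h/R$.* We discard this contribution. Here $h\le2(h-Ra/2)_+$. The right side is convex in $\mathcal H$, so it is at most the segment average of the same expression for $H_0$.

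Since $s\le\rho/\sqrt d$, a shift of length at most $s$ leaves the density of $\mathcal N(0,\Sigma)$ below $e$ times that of $\mathcal N(0,(1+1/d)\Sigma)$. At the cost of this factor, we may therefore treat the evaluation point as independent of $v$. For a fixed matrix $H_0\succeq0$, considering its top eigenvector gives

$$\mathbb P_v\big(v^TH_0v<2\operatorname{tr}H_0/R\big)=O(d/\sqrt R).$$

The expected trace discarded in this case is $O(d^2/\sqrt R)$.

Combining the cases with Equation (14), we obtain a truncation of $Z'+Z''$ of norm $d^{O(1)}$. Its conditional mean is at least $\overline{\mathcal H}-\mathcal D$, where $\mathcal D\succeq0$ and $\mathbb E\operatorname{tr}\mathcal D=O(d^3/\sqrt R)$. Except with negligible probability, all samples are positive semidefinite, so truncation only decreases their sum.

Choose $R$, and then the number of samples, sufficiently large. Markov's and Chebyshev's inequalities give, with probability at least $0.8$,

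$$Z\succeq\overline{\mathcal H}-(2c_2d^3)^{-2}I. \tag{17}$$

Equations (14) and (15), the bound $Z'\preceq\mathcal H+I$ and Markov's inequality give $\operatorname{tr}Z=O(d)$ with probability at least $0.9$.

By Equation (13), at least $m/2$ eigenvalues of $U^TS^T\overline{\mathcal H}SU$ are at least $1/2$. By Equation (17), at least $m/2$ eigenvalues of $U^TS^TZSU$ are at least $1/4$. Since $\|U\|\le c_2d^3$, the lemma follows. □

For $0\le j\le J$, put $m_j=\lceil d^{1-j/J}\rceil$ and $\theta_j=(32d^3\Lambda^2)^{-j}$. Let $c_5$ be a large constant.

**Algorithm 2.** *Start with $\tau=2$, $x=0$ and $E=I$. Repeat the following stage.*

1. *Apply Lemma 2 to $K_\tau$, $x$ and $E$, obtaining $x'$ and $W$. If $\tau\le\varepsilon$, return $x'$.*
2. *Put $E'=I$. For $j=1,\dots,J$, perform $\lceil c_5d^{1/J}L\rceil$ rounds of the following operations.*
   - *Put $M=W^TE'W$ and $P=(I+M/\theta_j)^{-1}$. Select $m_j$ columns of $P$ by exchanges as in Lemma 3, and let $S$ be an orthonormal basis of their span.*
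   - *Run Algorithm 1 for the gauge centered at $x'$, draw a block, and erase the data of Algorithm 1.*
   - *If the matrix $Z$ of the block satisfies $\operatorname{tr}(W^TZW)\le\Lambda$, keep the block and replace $E'$ by $E'+Z$.*
3. *Erase the blocks of $E$. Replace $(x,E,\tau)$ by $\big(x',E',(1-\frac1{10d})\tau\big)$.*

The matrices $E$ and $E'$ exist only as lists of blocks.

**Theorem 3.** *Suppose that (H) holds, and fix $\delta>0$. With probability at least $0.9$, Algorithm 2 returns a point $u$ with $\max_ih_i(u)\le\varepsilon$. Its running time and number of queries are polynomial in $d$, $n$ and $L$, with degree depending on $\delta$. It uses $d^{1+\delta}L^{O(1)}$ bits of working memory and a read-only random string of polynomial length.*

**Proof.** First, we show that Step 2 reconstructs the shape of $K_\tau$. The matrix $M$ only increases, and initially $(\tau/4d)^2I\preceq M\preceq9I$. We claim that, after phase $j\ge1$, fewer than $m_j$ eigenvalues of $M$ are at most $\theta_j$.

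During phase $j$, put $\theta'=\theta_{j-1}/d$ and

$$\Psi(M)=\log\det(M+\theta'I)-\log\det M\ge0 .$$

This function decreases when $M$ increases. At the start of the phase, at most $m_{j-1}$ eigenvalues are at most $\theta_{j-1}$. Hence $\Psi=O(m_{j-1}L)$.

Suppose that $M$ still has at least $m_j$ eigenvalues at most $\theta_j$. Then $\sigma_{m_j}(P)\ge1/2$. Since $PMP\preceq\theta_jI/4$, Lemma 3 gives $S^TMS\preceq4d^2\theta_jI$.

With conditional probability at least $1/2$, the matrix $\widetilde Z=W^TZW$ has the properties in Lemma 8. Put $a=8d^2\Lambda\theta_j\le1$. Then $a\widetilde Z\succeq2M$ on a subspace of dimension at least $m_j/2$, and the min–max principle gives

$$\log\det(M+a\widetilde Z)-\log\det M\ge\tfrac{m_j}2\log3 .$$

On the other hand,

$$\log\det(M+a\widetilde Z+\theta'I)-\log\det(M+\theta'I)\le a\Lambda/\theta'=\tfrac14 .$$

Consequently,

$$\Psi(M+\widetilde Z)\le\Psi(M+a\widetilde Z)\le\Psi(M)-m_j/4 .$$

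There can be only $O(d^{1/J}L)$ such decreases. For large $c_5$, Chernoff's bound proves the claim except with negligible probability. Since $m_J=1$, at the end of Step 2 we have

$$\theta_JI\preceq W^TE'W\preceq O(d^{1/J}L\Lambda)\,I. \tag{18}$$

Next, we verify the hypothesis of Lemma 2 at every stage. Initially, $\mathbb B\subset K_2\subset3\mathbb B$. With $\kappa=1/(10d)$, convexity and Equation (4) give

$$K_{(1-\kappa)\tau}\supset(1-\kappa)K_\tau+\kappa u^*\supset x'+\tfrac12W\mathbb B .$$

Together with Equation (18), this proves the hypothesis at the next stage. The bound $\mathcal R=(dL)^{O(1)}$ is the same at all stages, because Equations (4) and (18) do not depend on the quality of the previous rounding.

Finally, we count the resources. There are $O(dL)$ stages. Each column selection ends after $O(dL)$ exchanges. At any time, the algorithm stores $O(d^{1/J}L)$ blocks, one list of column indices and the data of one run of Algorithm 1. This is $d^{1+1/J}L^{O(1)}$ bits.

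The matrices $E$ and $E'$ are computed directly from their blocks and the oracle. The matrices $W$, $M$, $P$ and $S$ add a bounded number of levels of nesting, and Algorithm 1 adds $O(J)$. The depth thus does not grow with the number of stages, and the running time is polynomial.

A union bound over the polynomially many exceptional events gives success probability at least $0.9$. A run that exceeds its time or memory budget is stopped. This completes the proof. □

**Remark 2.** *If only queries and memory are counted, as in [8,12], the read-only string is unnecessary. At our precision there are at most $2^{2^{O(dL)}}$ oracles. By Newman's sampling argument [29], a fixed list of $2^{O(dL)}$ strings gives success probability at least $0.8$ for all admissible ones. The algorithm then stores only a random index into this list. This version is non-uniform.*

**Remark 3.** *If some $u^*\in\mathbb B$ satisfies $h_i(u^*)\le-\varepsilon$ for all $i$, then applying Theorem 3 to $h_i+\varepsilon$ gives an exact solution. Bisection on the optimal value also minimizes a $1$-Lipschitz, $N$-piecewise smooth convex function over $\mathbb B$ to accuracy $\varepsilon$, within the bounds of Equation (3). Each output can be checked, so repetition controls the failure probability.*

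## 5. Examples

The polynomial in Theorem 3 has high degree, and we make no claim of practical speed. The first example shows the scope of (H). The second gives a comparison with Equation (2).

**Example 1.** A slab of half-width $r$ fills a fraction $O(\sqrt d\,r/\eta)$ of a ball of radius $\eta$. The following functions are therefore piecewise smooth.

(i) A $C^3$ function, with $N$ a bound for its second and third derivatives on $5\mathbb B$. This includes the quadratic examples of [5].

(ii) A maximum of $l$ affine functions, with $N=O(l^2\sqrt d)$. It is locally affine outside at most $l^2$ hyperplanes.

(iii) The function $\|Du-b\|$, with $N=O(\sqrt d+\|D\|)$. For $D\ne0$ and a point outside one slab of half-width $2r$, its values on the surrounding ball of radius $r$ are at least $\|D\|r$. Its second and third derivatives there are $O(\|D\|r^{-2})$.

(iv) A sum of such functions, with $N$ the sum of their constants. This includes the $\ell_1$ norm, group norms and isotropic total variation.

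The algorithm needs neither the formulas nor the location of the nonsmooth points.

**Example 2.** In $\mathbb R^2$, take $A=I$, $q=0$, $0<\varepsilon\le1/3$ and

$$c(x,y)=\tfrac13\max\{|x|+\varepsilon y,\ 2|x|-2\varepsilon y\}.$$

Assumption (H) holds with $N=O(1)$ and $u^*=0$. Start Equation (2) at $u_0=(0,1)$, and build $C_n$ from the gradient $\xi_n$ of an active affine piece. The vector $e_{n+1}$ is parallel to $\xi_n$. Thus $u_{n+1}\in u_n+\mathbb R\xi_n$, for every $\lambda$ and $e_0$.

Put $\psi(x,y)=y+\varepsilon|x|$. If $\xi_n$ comes from the second term of $c$, it is orthogonal to a subgradient of $\psi$ at $u_n$, so $\psi$ does not decrease. If it comes from the first term, then $u_n=(x,y)$ satisfies $|x|\le3\varepsilon y$. On the whole line $u_n+\mathbb R\xi_n$, we then have

$$\psi\ge y-\varepsilon|x|\ge(1-6\varepsilon^2)\psi(u_n).$$

Since $3c\ge\varepsilon\psi$, it follows that

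$$c(u_n)\ge\frac\varepsilon3(1-6\varepsilon^2)^n\ge\frac\varepsilon6\qquad\text{for }n\le\frac1{12\varepsilon^2}.$$

Algorithm 2 goes below this residual in time polynomial in $\log(1/\varepsilon)$.
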